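# Asymptotic minimax power in multiple testing of correlated normal means, and near-optimality of the Westfall–Young procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power that a multiple testing procedure can guarantee for one effect, whatever the other effects are. Consider $m$ normal means with an arbitrary known correlation matrix. We show that every procedure controlling the directional family-wise error rate at level $\alpha$ can be replaced by a single-step procedure whose critical values are drawn independently of the data. For every hypothesis and every standardized effect between $L$ and $2L$, the guaranteed power drops by at most $O((\log L)^2/L)$, uniformly in $m$ and in the correlations.

When $\alpha\le0.1$ and the single-step oracle has type II error $\beta\le1/3$, we determine the minimax type II error up to this remainder. The resulting expression lies between $(1-\alpha)\beta$ and $\beta$, and we characterize when it equals $\beta$. Both results also hold for the ordinary family-wise error rate if the smallest eigenvalue is bounded away from zero and $\log m\le L^3$.

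The Westfall–Young method attains $\beta$ asymptotically without knowing the correlations. This holds for sub-Gaussian noise and regular designs of size $n$, provided that $(\log m)^7=o(n)$ and the oracle critical value diverges.

## 1. Introduction

When many correlated hypotheses are tested, the Westfall–Young permutation method [21] controls the family-wise error rate (FWER) with a critical value that adapts to the dependence. Meinshausen, Maathuis and Bühlmann [16] proved that, for block-independent tests and sparse alternatives, it is asymptotically as powerful as an oracle that knows the dependence.

Their oracle compares every marginal $p$-value with one common threshold. A statistician who knew the dependence would have many other options, such as stepping up or down, closing a family of multivariate tests, removing latent factors, or regressing each statistic on the others. To decide whether the Westfall–Young method can be improved, one has to bound the power of all such procedures.

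We do so for the *guaranteed power*: the probability of detecting an effect of a given size, minimized over the other effects. A sample size calculation must bound this quantity when nothing is assumed about those effects. The competitors are arbitrary procedures for normal data with known covariance. They must either control false rejections and sign errors together, in which case the correlation matrix is unrestricted, or control the ordinary FWER, in which case we assume that its smallest eigenvalue is bounded away from zero.

Theorem 1 is an approximate complete class theorem. For large effects, a single-step procedure with data-independent random critical values reproduces the guaranteed power of any competitor, for all hypotheses at once. Thus the other observations are asymptotically of no use in setting the critical value of a hypothesis.

Theorem 2 solves the remaining optimization over critical values, for levels at most $0.1$ and oracle power at least $2/3$. The optimal procedure uses a common critical value, and may in addition reject everything on the toss of a biased coin. This gives a formula for the asymptotic minimax power in terms of the distribution of the largest noise coordinate.

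Theorem 3 shows that the Westfall–Young method has the power of the oracle without block structure or sparsity, under moment and growth conditions. Take $\alpha=0.05$ and an effect that the oracle detects with probability $80\%$. As the oracle critical value diverges, the Westfall–Young method guarantees $80\%$, and no competitor guarantees more than $81\%$. For equicorrelated statistics with a fixed correlation in $[0.01,1)$, no competitor guarantees more than $80\%$.

### 1.1. Related work

Spjøtvoll [20] obtained optimal procedures under a bound on the expected number of false rejections, a constraint that does not involve the dependence. For the FWER, the closest result is that of Lehmann, Romano and Shaffer [14]. They prove exact maximin properties of stepwise methods among monotone procedures, assuming exchangeability when there are more than two hypotheses. They also point out that these properties fail without monotonicity. Rosset et al. [19] compute more powerful nonmonotone procedures for small numbers of hypotheses.

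Fromont, Lerasle and Reynaud-Bouret [8] introduced minimax separation rates for multiple tests. Abraham, Castillo and Roquain [1] found the sharp minimax sum of the false discovery and false negative rates for independent sparse sequences. Gao and Stoev [9] studied exact support recovery by thresholding under dependence. Correlation can be exploited to gain power at particular configurations of the effects; see Cohen, Sackrowitz and Xu [5] and, for the global null, Hall and Jin [10]. The factor $1-\alpha$ due to randomization is familiar from minimax detection with independent noise [12].

## 2. Single-step procedures and the Westfall–Young method

We first describe the model and the criteria, and then the procedures to be compared.

### 2.1. Preliminaries and notation

We observe
$$
X_j=\mu_j\mathbf 1+\omega_j(\theta_jy+e_j)\in\mathbb R^n,\qquad j=1,\dots,m,
$$
where $\omega_j>0$ and $y$ is a deterministic unit vector whose entries sum to zero. The vectors $(e_{l1},\dots,e_{lm})$, $l=1,\dots,n$, are i.i.d. with mean zero, unit variances and correlation matrix $\Sigma$. The hypotheses are $H_j:\theta_j=0$. This includes two-sample location shifts and linear marginal association.

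We use signed indices $\mathcal I=\{\pm1,\dots,\pm m\}$, with the convention $x_{-j}=-x_j$ for vectors $x\in\mathbb R^m$. A *procedure* is a data-dependent, possibly randomized, set $R\subseteq\mathcal I$. The inclusion $i\in R$ rejects $H_{|i|}$ and declares $\theta_i>0$. A procedure that declares no signs is represented by a set with $R=-R$. The ordinary and directional error rates are
$$
\operatorname{FWER}(R)=\sup_\theta P_\theta(\exists i\in R:\theta_i=0),\qquad
\operatorname{dFWER}(R)=\sup_\theta P_\theta(\exists i\in R:\theta_i\le0).
$$
For $u>0$, the guaranteed power for $i$ and the maximal type II error are
$$
\pi_i(R,u)=\inf_{\theta:\,\theta_i\ge u}P_\theta(i\in R),\qquad
\beta(R,u)=\max_{i\in\mathcal I}\{1-\pi_i(R,u)\}.
$$
Only $\theta$ varies in these definitions.

*The normal model.* Suppose that the noise is normal and that $\mu,\omega,\Sigma$ are known. The statistics $Y_j=\langle y,X_j\rangle/\omega_j$ satisfy
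$$
Y=\theta+Z,\qquad Z\sim N(0,\Sigma). \tag{1}
$$
The components of the $X_j$ orthogonal to $y$ are independent of $Y$, and their law does not involve $\theta$. Every procedure therefore has the form $R(Y,U)$, where $U$ is an independent randomization.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 2.2. Single-step procedures and the oracle

Let $T\in[0,\infty]^{\mathcal I}$ be a random array independent of the data. The *single-step procedure* $R_T=\{i:Y_i>T_i\}$ satisfies
$$
\operatorname{dFWER}(R_T)=P(\exists i:Z_i>T_i),\qquad \pi_i(R_T,u)=E\,\Phi(u-T_i).
$$
Put
$$
F(s)=P\Big(\max_j|Z_j|\le s\Big),\qquad t_\alpha=F^{-1}(1-\alpha).
$$
The *oracle* uses $T_i=t_\alpha$ for all $i$, and its maximal type II error is $\Phi(t_\alpha-u)$. The condition $t_\alpha\to\infty$ means that the effective number of tests, $\alpha/\{2\Phi(-t_\alpha)\}$, diverges.

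### 2.3. The Westfall–Young procedure

For a permutation $g$ of the entries of $y$, let $Q_j(g)$ be $\sqrt n$ times the sample correlation between $gy$ and $X_j$. Set it to zero if $X_j$ is constant. Let $P^*$ denote probability over a uniform $g$, given the data. The single-step Westfall–Young procedure is
$$
\hat R=\{i:Q_i(\mathrm{id})>\hat t\},\qquad
\hat t=\min\Big\{s:P^*\Big(\max_j|Q_j(g)|\le s\Big)\ge1-\alpha\Big\}.
$$
This is the usual procedure based on $t$-statistics, which are increasing functions of the $Q_j$. It satisfies $\operatorname{FWER}(\hat R)\le\alpha$ for every $n$, by subset pivotality [21].

## 3. Optimality among all procedures

### 3.1. Assumptions

Fix $\alpha\in(0,1)$. The class $\mathcal C$ of competitors is defined in the normal model (1) in either of two ways.

**(A1)** The correlation matrix $\Sigma$ is arbitrary, and $\mathcal C$ consists of all procedures with $\operatorname{dFWER}\le\alpha$.

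**(A2)** The smallest eigenvalue of $\Sigma$ is at least $\nu>0$, and $\mathcal C$ consists of all procedures with $\operatorname{FWER}\le\alpha$.

A competitor thus needs to be valid for only one noise distribution. For the Westfall–Young procedure we drop normality and consider a sequence of models with $n\to\infty$.

**(B1)** For a fixed $B$, we have $E\exp(e_{lj}^2/B^2)\le2$ and $|y_l|\le B/\sqrt n$ for all $l,j$.

**(B2)** $(\log m)^7/n\to0$ and $t_\alpha\to\infty$.

### 3.2. Examples

Assumption (A1) allows singular and nearly singular matrices, as arise with perfectly dependent blocks or finely sampled smooth fields.

The eigenvalue condition in (A2) holds in both simulation models of [16]. For $0\le\rho<1$, one can take $\nu=1-\rho$ for equicorrelated blocks of any sizes, and $\nu=(1-\rho)/(1+\rho)$ for the Toeplitz matrix $(\rho^{|j-k|})$. It also holds in factor models whose idiosyncratic variances are bounded below. Under (A2), Anderson's inequality and comparison with $N(0,\nu I)$ give
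$$
t_\alpha\ge c\sqrt{\nu\log m}, \tag{2}
$$
where $c>0$ depends only on $\alpha$.

The design condition in (B1) holds for two samples whose sizes have a bounded ratio.

### 3.3. Main results

In the first two theorems, $C$ depends only on $\alpha$ and, under (A2), on $\nu$. The proofs are in Section 5.

**Theorem 1.** *Let $L\ge2$. Assume (A1), or assume (A2) and $\log m\le L^3$. For every $R\in\mathcal C$ there is a single-step procedure $R_T$ with $\operatorname{dFWER}(R_T)\le\alpha$ such that*
$$
\pi_i(R_T,u)\ge\pi_i(R,u)-C\frac{(\log L)^2}{L}
\qquad\text{for all }i\in\mathcal I,\ u\in[L,2L].
$$

The procedure $R$ need not be monotone or symmetric. In particular, it may favor some hypotheses over others. The next theorem identifies the best guarantee that can be given for all hypotheses.

**Theorem 2.** *Assume (A1) or (A2), with $\alpha\le0.1$. Let $u$ satisfy $\beta:=\Phi(t_\alpha-u)\le1/3$, and define*
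$$
\beta_0(u)=(1-\alpha)\min_{s\ge t_\alpha}\frac{\Phi(s-u)}{F(s)}. \tag{3}
$$
*Then*
$$
\Big|\inf_{R\in\mathcal C}\beta(R,u)-\beta_0(u)\Big|\le C\frac{(\log u)^2}{u}.
$$
*Moreover, $(1-\alpha)\beta\le\beta_0(u)\le\beta$, and $\beta_0(u)=\beta$ if and only if*
$$
F'(t_\alpha)\le(1-\alpha)\frac{\varphi(\Phi^{-1}(\beta))}{\beta}. \tag{4}
$$

If $s$ is a minimizer in (3), an asymptotically minimax procedure uses the common critical value $s$ with probability $(1-\alpha)/F(s)$. Otherwise it rejects every hypothesis. Under (4), one can take $s=t_\alpha$, so no randomization is needed.

**Theorem 3.** *Assume (B1) and (B2). Then $\operatorname{dFWER}(\hat R)\le\alpha+o(1)$ and*
$$
\beta(\hat R,u)\le\Phi(t_\alpha-u)+o(1)\qquad\text{uniformly in }u>0.
$$

Together, Theorems 2 and 3 give the comparison announced in the introduction.

**Corollary 1.** *Assume (B1), (B2), and either (A1) or (A2) with $\nu$ fixed. Fix $\alpha\le0.1$ and $\beta\in(0,1/3]$, and put $u=t_\alpha-\Phi^{-1}(\beta)$. Then*
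$$
\limsup\beta(\hat R,u)\le\beta,\qquad
\liminf\inf_{R\in\mathcal C}\beta(R,u)\ge(1-\alpha)\beta.
$$
*If (4) holds for all large $n$, the factor $1-\alpha$ can be removed.*

Under (A2), $\hat R$ itself belongs to $\mathcal C$. Under (A1), it meets the error constraint asymptotically.

### 3.4. The role of randomization

Both extremes of Theorem 2 occur. For independent statistics, $F(t_\alpha+\delta)\to1$ as $m\to\infty$ for every $\delta>0$. Hence $\beta_0(u)\to(1-\alpha)\beta$, and the factor in Corollary 1 is sharp.

For equicorrelated statistics with fixed $\rho\in(0,1)$, the variable $\max_j|Z_j|-\sqrt{2(1-\rho)\log m}$ converges in law to $\sqrt\rho\,|N(0,1)|$. The function $\Phi^{-1}\circ F$ is concave by (G1) below, so derivatives converge as well:
$$
F'(t_\alpha)\to2\varphi(\Phi^{-1}(\alpha/2))/\sqrt\rho.
$$
At $\alpha=0.05$ and $\beta=0.2$, this limit is about $0.117/\sqrt\rho$, while the right side of (4) is about $1.33$. Thus, under (B1) and (B2), the Westfall–Young procedure is asymptotically minimax at these error levels whenever $\rho\ge0.01$.

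## 4. Discussion

Under our assumptions, the restriction to single-step procedures in [16] costs asymptotically no guaranteed power, apart from what a coin toss provides. Knowledge of the covariance matters only through the univariate distribution $F$.

Guaranteed power is a worst case over the other effects, and the priors in our proof make most effects nonzero. Procedures tailored to sparse configurations can therefore still be more powerful at those configurations.

The remainder in Theorem 2 decays slowly, since the relevant $u$ is at most of order $\sqrt{\log m}$. We have not optimized its constant, and the percentages quoted above are limits. The restrictions $\alpha\le0.1$ and $\beta\le1/3$ come from Lemma 5, and we do not know whether (3) is the minimax value without them. The exponent in (B2) comes from the normal approximation in [3]; sharper approximations are available for bounded summands [4].

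## 5. Proofs

Section 5.1 collects the published results that we use. Sections 5.2–5.4 prove the three theorems.

### 5.1. Additional notation and tools

Let $\gamma$ be standard Gaussian measure on $\mathbb R^m$, and let $\varphi_s$ be the $N(0,s^2)$ density. Write $Z_i=\langle v_i,\zeta\rangle$, where $\zeta\sim\gamma$ and the $v_i$ are unit vectors with $v_{-i}=-v_i$. The function $M(x)=\max_{i\in\mathcal I}\langle v_i,x\rangle$ is 1-Lipschitz. Constants $c,C>0$ may change from line to line.

**(G1)** Ehrhard's inequality [7]. For convex sets $A,A'$ of positive measure and $r\in(0,1)$,
$$
\Phi^{-1}(\gamma((1-r)A+rA'))\ge(1-r)\Phi^{-1}(\gamma(A))+r\Phi^{-1}(\gamma(A')).
$$

**(G2)** The Prékopa–Leindler inequality [18]. If nonnegative measurable functions satisfy $f((1-r)x+rx')\ge f_0(x)^{1-r}f_1(x')^r$ for all $x,x'$, then $\int f\ge(\int f_0)^{1-r}(\int f_1)^r$ for Lebesgue measure.

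**(G3)** Isoperimetry. Let $\gamma_K$ be $\gamma$ conditioned on a convex set $K$ of positive measure. If $\gamma_K(M\le s)=\Phi(z)$, then $\gamma_K(M\le s+r)\ge\Phi(z+r)$ for $r\ge0$. This follows from Gaussian isoperimetry, because $\gamma_K$ is a 1-Lipschitz image of $\gamma$ [2].

**(G4)** Normal approximation [3, Proposition 2.1 and Lemma A.1]. Let $x_1,\dots,x_n$ be independent centered vectors in $\mathbb R^p$ whose coordinates have uniformly bounded subexponential norms. Suppose that $n^{-1/2}\sum_lx_l$ has unit variances. Its rectangle probabilities differ from those of the centered normal vector with the same covariance by at most $C\{\log^7(pn)/n\}^{1/6}$. Also, the maximum absolute coordinate of that normal vector falls in any given interval of length $\delta$ with probability at most $C\delta\sqrt{\log(2p)}$.

### 5.2. Proof of Theorem 1

As in the Hunt–Stein argument, we average the procedure over a diffuse prior. The scale of the prior depends only on $L$. We may assume that $L$ exceeds a large constant, since otherwise $T_i=\infty$ suffices.

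Put $\epsilon=20(\log L)/L$. Let $\sigma=0$ under (A1) and $\sigma=\epsilon$ under (A2); in the latter case $\sigma^2\le\nu/2$. Take independent $G,V\sim N(0,\Sigma-\sigma^2I)$ and $\xi\sim N(0,I)$, all independent of $U$. With $\tau^2=L^8+\sigma^2L^4$, define
$$
Y=L^2G+\tau\xi,\qquad Z^\sigma=L^{-2}G+\sqrt{1-L^{-4}}\,V,\qquad \vartheta=Y-Z^\sigma, \tag{5}
$$
and set $R=R(Y,U)$. A covariance calculation gives the following facts.

- The vectors $W=L^2G-Z^\sigma$, $Z^\sigma$ and $\xi$ are independent. In particular, $\vartheta=W+\tau\xi$ is independent of $Z^\sigma\sim N(0,\Sigma-\sigma^2I)$.
- $Y\sim N(0,L^4\Sigma+L^8I)$, so the law of $(Y,R)$ does not depend on $\sigma$.

By construction, $V$ is also independent of $(G,Y,R)$.

A *cell* is an interval $(r/L,(r+1)/L]\subset[L/2,3L]$ with integer $r$. Put $\eta=(2\pi)^{-1/2}L^{-5}$. For every cell $J$ we have $P(Y_i\in J\mid G)\le\eta$, and hence
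$$
\rho_i(J):=P(i\in R,\ Y_i\in J)/\eta\in[0,1].
$$
For $\lambda\in(0,1)$, let $t_i(\lambda)$ be the smallest left endpoint of a cell with $\rho_i(J)\ge\lambda$. Set $t_i(\lambda)=\infty$ if there is no such cell. Let $\Lambda$ be uniform on $(0,1)$ and independent of everything else. It is essential that the same $\Lambda$ is used for all $i$.

Let $\mathcal D$ be the event that at least $L^3$ indices $i\in R$, with distinct absolute values, satisfy $-4\epsilon\le\vartheta_i\le0$. Lemmas 1–3 below give
$$
\pi_i(R,u)\le E\,\Phi(u-t_i(\Lambda))+C/L,\qquad i\in\mathcal I,\ u\in[L,2L], \tag{6}
$$
and
$$
P(\exists i:V_i>t_i(\Lambda)+3\epsilon)\le P(\mathcal D)+C/L\le\alpha+C/L. \tag{7}
$$

Under (A1), put $T_i'=t_i(\Lambda)+3\epsilon$.

Under (A2), put $r^2=1-\sigma^2/\nu$ and represent $V$ in law as $rZ+W'$, where $W'\sim N(0,\sigma^2(\Sigma/\nu-I))$ is independent of $(Z,\Lambda)$. With $\delta=\sigma\sqrt{2(\log L)/\nu}$, we have $P(W_i'<-\delta)\le1/L$ for each $i$. Set $T_i'=(t_i(\Lambda)+3\epsilon+\delta)/r$. By considering the first index with $Z_i>T_i'$, we obtain
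$$
(1-1/L)\,P(\exists i:Z_i>T_i')\le P(\exists i:V_i>t_i(\Lambda)+3\epsilon).
$$

In both cases, (7) gives $\operatorname{dFWER}(R_{T'})\le\alpha+C/L$. Finite values of $t_i(\Lambda)$ are at most $3L$, so $T_i'\le t_i(\Lambda)+C(\log L)^2/L$.

Finally, let $T=T'$ with probability $\alpha/(\alpha+C/L)$, and set all $T_i=\infty$ otherwise. This restores the level $\alpha$ and costs $O(1/L)$ in power. Since $\Phi$ is Lipschitz, (6) completes the proof. $\square$

**Lemma 1.** *Inequality (6) holds.*

*Proof.* The numbers $\rho_i(J)$ do not depend on $\sigma$, so we may use (5) with $\sigma=0$. Given $\vartheta$, the vector $Y$ then follows model (1) with parameter $\vartheta$. Hence, for $\delta>0$,
$$
P(i\in R,\ u\le\vartheta_i\le u+\delta)\ge\pi_i(R,u)\,P(u\le\vartheta_i\le u+\delta).
$$
The variable $\vartheta_i$ is centered normal with variance $L^8+L^4-1$. Its density at $u$ is $(1-O(L^{-4}))L\eta$. Given $(G,\xi,U)$, it is normal with mean $Y_i-L^{-2}G_i$ and variance $s^2=1-L^{-4}$. Dividing by $\delta$ and letting $\delta\downarrow0$ gives
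$$
(1-O(L^{-4}))L\eta\,\pi_i(R,u)\le E\big[1\{i\in R\}\varphi_s(Y_i-L^{-2}G_i-u)\big].
$$
The event that $|G_i|>L$ or that $Y_i$ lies in no cell contributes at most $Ce^{-cL^2}$ to this expectation. If $|G_i|\le L$ and $Y_i\in J$, then for every $x\in J$,
$$
\varphi_s(Y_i-L^{-2}G_i-u)\le\varphi(x-u)+CL^{-1}e^{-(x-u)^2/4}.
$$
Averaging over $x\in J$ and summing over cells yields
$$
\pi_i(R,u)\le\sum_J\rho_i(J)\int_J\varphi(x-u)\,dx+C/L.
$$
For $x\in J$ we have $\rho_i(J)\le P(t_i(\Lambda)<x)$. The sum is therefore at most $E\,\Phi(u-t_i(\Lambda))$. $\square$

**Lemma 2.** *$P(\exists i:V_i>t_i(\Lambda)+3\epsilon)\le P(\mathcal D)+C/L$.*

*Proof.* Let $k=\lceil L^4/\eta\rceil\le3L^9$ and
$$
\mathcal N_\lambda(V)=\{i:\epsilon\le V_i-t_i(\lambda)\le3\epsilon\}.
$$
Apply Lemma 4 below to the indices with $t_i(\lambda)<\infty$, taking $b_i=t_i(\lambda)+2\epsilon\ge L/2$. Since $ke^{-\epsilon L/2}\le3/L$, integration over $\lambda$ gives
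$$
P(\exists i:V_i>t_i(\Lambda)+3\epsilon)\le P(|\mathcal N_\Lambda(V)|\ge k)+3/L. \tag{8}
$$

Condition on $V$, and suppose that $|\mathcal N_\lambda(V)|\ge k$. Choose $k$ of these indices. Their absolute values are distinct, because the corresponding $V_i$ are positive. Let $J_i$ be the cell with left endpoint $t_i(\lambda)$. Summing over the chosen indices, define
$$
N=\sum_i1\{i\in R,\ Y_i\in J_i,\ |G_i|\le L\},\qquad N'=\sum_i1\{Y_i\in J_i\}.
$$
By (5), every index counted by $N$ satisfies $-3\epsilon-1/L\le\vartheta_i\le-\epsilon+3/L$. Thus $N\ge L^3$ implies $\mathcal D$.

Conditioning on $V$ does not change the law of $(G,Y,R)$, so
$$
E(N\mid V)\ge k(\eta\lambda-2e^{-L^2/2}).
$$
Given also $G$, the summands of $N'$ are independent Bernoulli variables with means at most $\eta$. Hence $E\{(N'-k\eta)_+\mid V\}\le\sqrt{k\eta}$. Now take conditional expectations in
$$
N\le L^3+k\eta\,1\{N\ge L^3\}+(N'-k\eta)_+
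$$
and divide by $k\eta\ge L^4$. This gives $\lambda\le P(\mathcal D\mid V)+C/L$.

We have shown that $|\mathcal N_\Lambda(V)|\ge k$ implies $\Lambda\le P(\mathcal D\mid V)+C/L$. The latter event has probability at most $P(\mathcal D)+C/L$, and (8) proves the lemma. $\square$

**Lemma 3.** *$P(\mathcal D)\le\alpha+C/L$.*

*Proof.* Under (A1), $\mathcal D$ implies a directional error at the parameter $\vartheta$. Hence $P(\mathcal D)\le\alpha$.

Under (A2) we need exact zeros. We obtain them by Gaussian smoothing of a lattice, as used by Micciancio and Regev [17]. Put
$$
h=\sigma/L^2,\qquad \tau_0^2=\tau^2-\sigma^2,\qquad s=\sigma\tau_0/\tau\in[\sigma/2,\sigma],
$$
and let $c_j=\vartheta_j-\sigma^2(\vartheta_j-W_j)/\tau^2$. Consider two experiments, in which $(W,Z^\sigma,U)$ has the same law and $Y=\vartheta+Z^\sigma$.

In the first experiment, generate the variables in (5). Then draw $\theta_j\in h\mathbb Z$ independently, with probabilities proportional to $h\varphi_s(\theta_j-c_j)$.

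In the second, given $(W,Z^\sigma,U)$, draw $\theta_j\in h\mathbb Z$ independently, with probabilities proportional to $h\varphi_{\tau_0}(\theta_j-W_j)$. Then set $\vartheta=\theta+\sigma\xi'$, where $\xi'$ is an independent standard normal vector. Here $Y-\theta\sim N(0,\Sigma)$ is independent of $(\theta,U)$. The probability that $\theta_i=0$ for some $i\in R$ is therefore at most $\alpha$.

The identity
$$
\varphi_\tau(\vartheta_j-W_j)\,\varphi_s(\theta_j-c_j)
=\varphi_{\tau_0}(\theta_j-W_j)\,\varphi_\sigma(\vartheta_j-\theta_j)
$$
shows that the two conditional densities of $(\theta_j,\vartheta_j)$ differ only through their normalizing sums. By Poisson summation, for all real $x$ and all $s'\ge\sigma/2$,
$$
\Big|\sum_{a\in h\mathbb Z}h\varphi_{s'}(a-x)-1\Big|
\le2\sum_{q\ge1}e^{-2\pi^2q^2s'^2/h^2}\le Ce^{-L^4}.
$$
The total variation distance between the experiments is thus at most $Cme^{-L^4}\le C/L$.

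In the first experiment, $\max_j|\xi_j|\le L^2$ except with probability at most $2me^{-L^4/2}\le C/L$. On this event, $|c_j-\vartheta_j|\le\sigma$ for all $j$. If $\mathcal D$ also occurs, at least $L^3$ rejected hypotheses have $|c_j|\le5\sigma$. Each of them independently receives $\theta_j=0$ with probability at least $ch/\sigma=cL^{-2}$. At least one does so with probability at least $1-e^{-cL}$. Comparing the two experiments proves the claim. $\square$

The last lemma says that a high barrier is rarely crossed unless many coordinates lie near it. Multiple peaks of Gaussian fields are studied in [6]. We need no near-orthogonality of the peaks, and a translation argument suffices.

**Lemma 4.** *Let $(V_i)$ be a finite centered normal family with a common variance in $(0,1]$. Let $b_i\ge b>0$, $\epsilon>0$ and $k\in\mathbb N$. Then*
$$
P\Big(\max_i(V_i-b_i)>\epsilon,\ \#\{i:|V_i-b_i|\le\epsilon\}<k\Big)\le ke^{-\epsilon b}.
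$$

*Proof.* Rescaling to unit variance can only increase $\epsilon b$. We may thus write $V_i-b_i=D_i(\zeta)$, where $D_i(x)=\langle a_i,x\rangle-b_i$, $|a_i|=1$ and $\zeta$ has a standard Gaussian law $\gamma$. Order the indices by increasing $D_i(x)$, breaking ties by a fixed order.

Partition the event into sets $A_i$, according to the first index $i$ with $D_i>\epsilon$. Let $A_i'$ be the set on which $i$ is among the first $k$ indices with $D_i>0$. Then $\sum_i\gamma(A_i')\le k$.

Take $x\in A_i$ and put $x'=x-\epsilon a_i$. This decreases $D_i$ by exactly $\epsilon$, so $D_i(x')>0$, and it changes every other $D_l$ by at most $\epsilon$. Indices with $D_l(x)<-\epsilon$ remain negative. Indices $l\ne i$ with $D_l(x)>\epsilon$ still follow $i$. Fewer than $k$ other indices remain, so $x'\in A_i'$.

The Gaussian density at $x'$ is $\exp(\epsilon\langle a_i,x\rangle-\epsilon^2/2)\ge e^{\epsilon b}$ times the density at $x$. Therefore $\gamma(A_i)\le e^{-\epsilon b}\gamma(A_i')$. Summing over $i$ finishes the proof. $\square$

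### 5.3. Proof of Theorem 2

The assumptions imply $u>2$. We may assume that $u$ exceeds a large constant when proving the remainder bound. Under (A2), (2) then gives $\log m\le u^3$.

Let $R\in\mathcal C$. Theorem 1 with $L=u$ provides $T$ such that
$$
P(Z_i\le T_i\text{ for all }i)\ge1-\alpha,\qquad
\beta':=\max_iE\,\Phi(T_i-u)\le\beta(R,u)+C\frac{(\log u)^2}{u}. \tag{9}
$$
We show that the first inequality in (9) forces $\beta'\ge\beta_0(u)$, for any independent $T$ with values in $[-\infty,\infty]^{\mathcal I}$.

If several coordinates of $Z$ agree up to sign, retain only one of them. This preserves $F$ and the first inequality in (9), and it cannot increase $\beta'$. The vectors $v_i$ are now distinct. For $s\in[-\infty,\infty]^{\mathcal I}$, put
$$
H(s)=P(Z_i\le s_i\text{ for all }i\in\mathcal I).
$$
On $(0,\infty)^{\mathcal I}$, the function $H$ has the continuous partial derivatives
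$$
\partial_iH(s)=\varphi(s_i)P(Z_l\le s_l\text{ for all }l\ne i\mid Z_i=s_i).
$$
In particular, $F$ is continuously differentiable on $(0,\infty)$. By (G3), $F'>0$ there.

The ratio in (3) is at most $10/27$ at $s=t_\alpha$ and tends to one as $s\to\infty$. It therefore has a minimizer $t$. With $b=u-t$, we have $\Phi(-b)\le10/27$, and so $b\ge0.3$. The first-order condition is
$$
F'(t)\Phi(-b)\le F(t)\varphi(b), \tag{10}
$$
with equality if $t>t_\alpha$. Apply Lemma 5 below with $a=T-t\mathbf1$ and take expectations:
$$
1-\alpha-F(t)\le\frac{F'(t)}{\varphi(b)}\{\beta'-\Phi(-b)\}. \tag{11}
$$
If $t=t_\alpha$, this says that $\beta'\ge\Phi(-b)=\beta_0(u)$. If $t>t_\alpha$, equality in (10) turns it into $\beta'\ge(1-\alpha)\Phi(-b)/F(t)=\beta_0(u)$. This proves the lower bound.

For the upper bound, let all $T_i$ equal $t$ with probability $(1-\alpha)/F(t)$, and let them all equal zero otherwise. This procedure has directional error rate $\alpha$ and type II error at most $\beta_0(u)+\Phi(-u)$.

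The bounds $(1-\alpha)\beta\le\beta_0(u)\le\beta$ are immediate from (3). If $\beta_0(u)=\beta$, then $t_\alpha$ is a minimizer, and (10) gives (4).

Conversely, suppose that (4) holds. Then Lemma 5 applies at $t=t_\alpha$, and (11) gives $\beta'\ge\beta$ for every $T$ satisfying the first inequality in (9). The two-valued $T$ above, with zero replaced by $-\infty$, has $\beta'=\beta_0(u)$. Hence $\beta_0(u)=\beta$. $\square$

**Lemma 5.** *Suppose that the $v_i$ are distinct, $F(t)\ge0.9$, $b\ge0.3$, and (10) holds. Put $w_i=\partial_iH(t\mathbf1)\ge0$, so that $\sum_iw_i=F'(t)$. Then, for every $a\in[-\infty,\infty]^{\mathcal I}$,*
$$
H(t\mathbf1+a)-F(t)\le\sum_iw_i\,\frac{\Phi(a_i-b)-\Phi(-b)}{\varphi(b)}. \tag{12}
$$

*Proof.* By taking limits, it suffices to consider finite $a$. Let
$$
K_a=\{x:\langle v_i,x\rangle\le t+a_i\text{ for all }i\}.
$$
Then $K_a\cup K_0\subseteq K_{a\vee0}$ and $K_a\cap K_0=K_{a\wedge0}$. Consequently,
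$$
\gamma(K_a)-\gamma(K_0)\le\{\gamma(K_{a\vee0})-\gamma(K_0)\}+\{\gamma(K_{a\wedge0})-\gamma(K_0)\}.
$$
The right side of (12) splits additively in the same way. We may therefore treat $a\ge0$ and $a\le0$ separately. The first case is Lemma 6.

For the second, put $z=\Phi^{-1}(F(t))$. By (G1), the function $\Phi^{-1}\circ H$ is concave, so
$$
H(t\mathbf1+a)\le\Phi\big(z+\langle w,a\rangle/\varphi(z)\big)\qquad\text{for all finite }a. \tag{13}
$$
Let $a\le0$, and put $x=-\langle w,a\rangle/F'(t)\ge0$ and $\kappa=F'(t)/\varphi(z)$. Since $\Phi$ is convex on $(-\infty,0]$, Jensen's inequality and (13) reduce (12) to
$$
\psi(x):=\Phi(z)-\Phi(z-\kappa x)-F'(t)\int_0^xe^{-bs-s^2/2}\,ds\ge0.
$$
We have $\psi(0)=0$, and $\psi(\infty)\ge0$ by (10). For $x>0$, the derivative $\psi'(x)$ has the sign of $z\kappa+b-(\kappa^2-1)x/2$. Thus $\psi$ first increases and then possibly decreases, so it is nonnegative. $\square$

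Raising the critical values is the harder case. The tangent bound (13) involves the unbounded quantity $\langle w,a\rangle$, whereas each term in (12) is bounded. We combine (13) with the strong log-concavity of $\gamma$, using (G2) in the manner of Maurey [15]. For other differential forms of Ehrhard's inequality, see [13].

**Lemma 6.** *Suppose that the $v_i$ are distinct, $F(t)\ge0.9$ and $b\ge0.3$. For every finite $a\ge0$,*
$$
H(t\mathbf1+a)-F(t)\le\sum_iw_i\int_0^{a_i}e^{bs-s^2/2}\,ds.
$$

*Proof.* Write $p=F(t)=\Phi(z)$, so that $z\ge1.28$. Define
$$
d(x)=(M(x)-t)_+,\qquad \Delta=\gamma(K_a\setminus K_0),\qquad
\Xi=\int_{K_a\setminus K_0}e^{d^2/2}\,d\gamma.
$$
We first prove
$$
\langle w,a\rangle\ge\tfrac13\Delta+\tfrac23\Xi. \tag{14}
$$
We may assume that $\Delta>0$. The second derivative of $\Phi^{-1}$ is increasing on $[1/2,1)$, so (13) gives
$$
\langle w,a\rangle\ge\varphi(z)\{\Phi^{-1}(p+\Delta)-z\}\ge\Delta+\frac{z\Delta^2}{2\varphi(z)}. \tag{15}
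$$

Next take $x\in K_0$, $x'\in K_a$ and $r\in(0,1)$. Then $(1-r)x+rx'\in K_{ra}$ and $|x-x'|\ge d(x')$. Moreover,
$$
(1-r)|x|^2+r|x'|^2=|(1-r)x+rx'|^2+r(1-r)|x-x'|^2.
$$
Hence (G2) applies to $1_{K_{ra}}$, $1_{K_0}$ and $1_{K_a}e^{(1-r)d^2/2}$, each multiplied by the Gaussian density. It yields
$$
H(t\mathbf1+ra)\ge p^{1-r}\Big(\int_{K_a}e^{(1-r)d^2/2}\,d\gamma\Big)^r.
$$
Taking logarithms and differentiating at $r=0$ gives
$$
\langle w,a\rangle\ge p\log(1+\Xi/p)\ge\Xi-\frac{\Xi^2}{2p}. \tag{16}
$$

Define $z'\ge z$ by $\Phi(z')=p/(p+\Delta)$. By (G3), $\gamma_{K_a}(d>s)\le\Phi(-z'-s)$ for $s\ge0$, with equality at $s=0$. Together with the standard Mills ratio bound, this gives
$$
\frac\Xi\Delta\le\frac{\int_0^\infty e^{s^2/2}\varphi(z'+s)\,ds}{\Phi(-z')}
=\frac{\varphi(z')}{z'\Phi(-z')}\le1+z^{-2}.
$$
Add one third of (15) to two thirds of (16). The quadratic terms contribute at least
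$$
\Delta^2\Big\{\frac{z}{6\varphi(z)}-\frac{(1+z^{-2})^2}{3p}\Big\}\ge\Delta^2(1.2-1)\ge0.
$$
This proves (14).

Now let $\Gamma\ge0$ be a random variable with
$$
P(\Gamma\ge s)=S(s):=\frac{3}{1+2e^{s^2/2}}.
$$
Apply (14) to $a\wedge\Gamma$, noting that $K_{a\wedge\Gamma}=K_a\cap\{d\le\Gamma\}$. Taking expectations gives
$$
\sum_iw_i\int_0^{a_i}S(s)\,ds\ge\int_{K_a\setminus K_0}S(d)\,\frac{1+2e^{d^2/2}}3\,d\gamma=\Delta.
$$
Finally,
$$
\log\{S(s)e^{s^2/2}\}=-\log\big(\tfrac23+\tfrac13e^{-s^2/2}\big)
\le\min\{s^2/6,\log\tfrac32\}\le0.3\,s.
$$
Thus $S(s)\le e^{bs-s^2/2}$, and the lemma follows. $\square$

### 5.4. Proof of Theorem 3

Write $t=t_\alpha$ and $\ell=\log(mn)$, so that $t\le C\sqrt\ell$. Define
$$
S_j(g)=\langle gy,e_j\rangle,\qquad S_j=S_j(\mathrm{id}),\qquad r_g=\langle gy,y\rangle,\qquad A_j=\theta_j+S_j.
$$
Let $N_j$ be the norm of the projection of $e_j$ onto $\{\mathbf1,y\}^\perp$. Then
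$$
Q_j(g)=\sqrt n\,\frac{\theta_jr_g+S_j(g)}{\sqrt{A_j^2+N_j^2}}. \tag{17}
$$

By sub-Gaussian and Bernstein tail bounds, there is a constant $C_0$ such that the event
$$
\mathcal E=\Big\{\max_j|S_j|\le C_0\sqrt\ell,\quad\max_j|N_j^2/n-1|\le C_0\sqrt{\ell/n}\Big\}
$$
has probability tending to one. Call $g$ *good* if $\max_j|S_j(g)|\le C_0\sqrt\ell$ and $nr_g^2\le\sqrt t$. The average of $r_g^2$ over all permutations is $1/(n-1)$, so $P^*(g\text{ is good})\to1$ in probability.

None of these events involves $\theta$, and the estimates below are uniform in $\theta$. We work on $\mathcal E$, fix a small $\delta>0$, and put $\Delta_n=C\ell/\sqrt n$ with $C$ sufficiently large.

*Power.* Write the numerator in (17) as $A_jr_g+\{S_j(g)-r_gS_j\}$. For good $g$, the Cauchy–Schwarz inequality gives
$$
Q_j(g)^2\le nr_g^2+\frac{n\{S_j(g)-r_gS_j\}^2}{N_j^2}\le\sqrt t+(|S_j(g)|+\Delta_n)^2.
$$
Since $t\to\infty$, for large $n$ every good $g$ with $\max_j|S_j(g)|\le t+\delta$ has $\max_j|Q_j(g)|\le t+2\delta$. By (G3),
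$$
F(t+\delta)\ge\Phi(\Phi^{-1}(1-\alpha)+\delta)>1-\alpha.
$$
Lemma 7 below now shows that $\hat t\le t+2\delta$ with probability tending to one.

The map $x\mapsto\sqrt n\,x/\sqrt{x^2+N_j^2}$ is increasing. It differs from $x$ by at most $\Delta_n$ when $|x|\le\max(2C_0\sqrt\ell,t+1)$. Therefore, outside an event of vanishing probability, $A_i>t+3\delta$ implies $i\in\hat R$. If $\theta_i\ge u$, Lemma 7 gives
$$
P_\theta(i\notin\hat R)\le P(S_i\le t+3\delta-u)+o(1)=\Phi(t+3\delta-u)+o(1).
$$
Letting $\delta\downarrow0$ proves the power bound.

*Directional errors.* Let $\mathcal S=\{j:|\theta_j|\le C_0\sqrt\ell\}$. For $j\notin\mathcal S$, the statistic $A_j$ has the sign of $\theta_j$, so no error occurs. We may assume that $\mathcal S$ is nonempty.

For $j\in\mathcal S$ and good $g$, (17) gives $|Q_j(g)-S_j(g)|\le\Delta_n$. Let $q$ be the $(1-\alpha-\delta)$-quantile of $\max_{j\in\mathcal S}|Z_j|$. By Lemma 7,
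$$
P^*\Big(\max_j|Q_j(g)|\le q-\Delta_n\Big)\le1-\alpha-\delta+o_P(1).
$$
Thus $\hat t>q-\Delta_n$ with probability tending to one. On this event, any $i\in\hat R$ with $\theta_i\le0$ satisfies $|i|\in\mathcal S$ and
$$
S_i\ge A_i\ge Q_i(\mathrm{id})-\Delta_n>q-2\Delta_n.
$$
By (G4), the probability that such an index exists is at most $\alpha+\delta+C\Delta_n\sqrt\ell+o(1)$. Since $\Delta_n\sqrt\ell\to0$ and $\delta$ is arbitrary, the proof is complete. $\square$

**Lemma 7.** *Under (B1) and (B2), uniformly over rectangles $A\subseteq\mathbb R^m$,*
$$
P(S\in A)-P(Z\in A)\to0,\qquad E\{P^*(S(g)\in A)-P(Z\in A)\}^2\to0.
$$

*Proof.* We use two independent permutations, as in [11] and [16]. For fixed $g,g'$, apply (G4) to the $2m$-dimensional vector $(S(g),S(g'))$. Uniformly in $g,g'$, its rectangle probabilities differ by $o(1)$ from those of a normal pair $(Z,Z')$ with marginal covariances $\Sigma$ and cross-covariance $r\Sigma$, where $r=\langle gy,g'y\rangle$. This proves the first assertion. It also shows that $E\,P^*(S(g)\in A)=P(Z\in A)+o(1)$.

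Expanding the indicator of $\{Z\in A\}$ in Hermite polynomials of $\zeta$ gives
$$
|P(Z\in A,Z'\in A)-P(Z\in A)^2|\le|r|.
$$
The average of $|r|$ over $g,g'$ is at most $(n-1)^{-1/2}$. Hence the second moment of $P^*(S(g)\in A)$ is $P(Z\in A)^2+o(1)$, which proves the second assertion. $\square$
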